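# Updating Probabilities by Minimum Relative Entropy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an agent will receive one of two reports on the probabilities of two overlapping events. Grünwald and Halpern showed that minimum relative entropy (MRE) updating cannot agree with conditioning after both reports unless it collapses to Jeffrey conditioning. We prove this using one derivative and the fact that two numbers are determined by their sum and product. The proof needs no Lagrange multipliers and no representation theorem for MRE distributions. The same argument characterizes agreement for any number of logically independent events or partitions. With three possible reports, the conclusion fails.

## 1 INTRODUCTION

An agent who is told the probabilities of some events has two ways to proceed. She can model the process that produced the report and condition on having received it. Or she can ignore that process and move to the distribution closest to her prior, in relative entropy, that fits the report. The second method, *MRE updating*, asks much less of her, but it need not give the same answer.

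**Example 1.1:** A machine has two parts, each faulty with probability 1/2, independently. An alarm rings with probability 1/2 if both are faulty, 1/4 if exactly one is, and 1/8 if neither is. An inspector sees only the alarm and reports, for each part, the probability that it is faulty.

List the worlds in the order both, first only, second only, neither. If the alarm rings, the posterior is $(4,2,2,1)/9$, and the report is "2/3 for each part". If it does not, the posterior is $(4,6,6,7)/23$, and the report is "10/23 for each part". MRE updating keeps the two faults independent. This is exactly right after the first report. After the second, it gives probability $100/529$ to a double fault, while the true value is $92/529$. ∎

Could a better alarm make MRE right after both reports? The main negative result of Grünwald and Halpern [2002, Theorem 4.3] says that this happens only in the degenerate cases covered by Jeffrey conditioning [Jeffrey 1968]. It continues a line of criticism of MRE due to Friedman and Shimony [1971] and Seidenfeld [1986].

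The conference paper omits the proof. The only proof that we know is in the journal version [Grünwald and Halpern 2003], which we summarize from memory; nothing below depends on it. It invokes Csiszár's [1975] theorems to put each MRE update in exponential form, and writes the prior as a mixture of the two updates. It then solves the resulting equations in the four exponents, two normalizing constants, and mixing weight. Finally, a separate lemma translates vanishing exponents back into Jeffrey conditioning.

We work instead with the probability $\ell(w)$ that the first report is made in world $w$. Shifting a little mass among four worlds gives one identity for $\ell$ and the same identity for $1-\ell$. Together these say that two pairs of numbers have equal sums and equal products, so the pairs coincide. There are no parameters to introduce or eliminate, and zero posterior probabilities need no separate treatment.

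The ingredients have a history in the study of contingency tables. It is classical that fitting margins by MRE preserves cross-product ratios [Ireland and Kullback 1968], and the shift that we use is the basic move on tables with fixed margins (see [Diaconis and Sturmfels 1998]). Our algebraic step is a form of the criterion for collapsing a $2\times2\times2$ table without changing its odds ratio [Simpson 1951], whose origins are in [Yule 1903]; see also [Whittemore 1978; Wermuth 1987]. Johnson [1985] proves a related result, that under certain independence assumptions at most one item of evidence can bear on a hypothesis. Our contribution is the short route from the definition of MRE to the theorem, and we prove each step of it.

Section 2 fixes the framework. Section 3 proves the theorem and examines its hypotheses. Section 4 considers more events and more reports, and Section 5 concludes.

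## 2 PRIORS, PROTOCOLS, AND UPDATES

Let $W$ be a finite set of worlds, the *naive space*. A distribution $\Pr$ on the *sophisticated space* of runs determines the joint distribution of the actual world $X_W$ and the observation $X_O$, which ranges over a set $O$. Write $P$ for the distribution of $X_W$. Worlds with $P(w)=0$ get probability 0 under every update considered here, so we delete them.

For an observation $C$ of positive probability, let $Q_C(w)=\Pr(X_W=w\mid X_O=C)$ be the true posterior. Bayes' rule gives

$$\frac{Q_C(w)}{P(w)}=\frac{\Pr(X_O=C\mid X_W=w)}{\Pr(X_O=C)}. \tag{1}$$

An observation has the form $C=\alpha_1U_1;\ldots;\alpha_nU_n$, where $U_j\subseteq W$. A distribution $Q$ *satisfies* $C$ if $Q(U_j)=\alpha_j$ for all $j$. As in [Grünwald and Halpern 2002], observations are assumed to be *accurate*: $Q_C$ satisfies $C$. The *MRE update* $P(\cdot\mid C)$ is the unique distribution that minimizes

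$$D(Q\|P)=\sum_w Q(w)\log\frac{Q(w)}{P(w)}$$

among those satisfying $C$. (Here $0\log 0=0$, and the base is irrelevant.) We say that MRE is *correct for* $C$ if $P(\cdot\mid C)=Q_C$.

If the $U_j$ partition $W$, the *Jeffrey update* is $\sum_j\alpha_jP(\cdot\mid U_j)$. It is the one distribution $Q$ satisfying $C$ for which $Q/P$ is constant on each $U_j$. By (1), it equals $Q_C$ iff $\Pr(X_O=C\mid X_W=w)$ is constant on each $U_j$. This is the generalized CAR ("coarsening at random") condition of Grünwald and Halpern [2002, Theorem 4.1].

We also recall why the Jeffrey update is the MRE update. Suppose that $Q'$ vanishes wherever $Q$ does, and that $\log(Q/P)$ has the same expectation under $Q'$ as under $Q$. Splitting the logarithm gives

$$D(Q'\|P)=D(Q'\|Q)+D(Q\|P)\ \ge\ D(Q\|P). \tag{2}$$

This applies when $Q$ is the Jeffrey update and $Q'$ is any distribution satisfying $C$. In particular, $P(\cdot\mid\alpha U)$ is the Jeffrey update on $\alpha U;(1-\alpha)(W-U)$.

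## 3 TWO OBSERVATIONS OF TWO EVENTS

### 3.1 THE THEOREM AND ITS PROOF

Fix events $U_1$ and $U_2$ such that the four *cells*

$$U_1\cap U_2,\qquad U_1-U_2,\qquad U_2-U_1,\qquad W-(U_1\cup U_2)$$

have positive probability. An observation $\alpha_1U_1;\alpha_2U_2$ is *Jeffrey-like* if updating on one of its constraints already enforces the other, that is, if $P(U_2\mid\alpha_1U_1)=\alpha_2$ or $P(U_1\mid\alpha_2U_2)=\alpha_1$.

**Theorem 3.1:** [Grünwald and Halpern 2002, Theorem 4.3] *Let $O=\{C_1,C_2\}$, where $C_i=\alpha_{i1}U_1;\alpha_{i2}U_2$ and both observations have positive probability. If MRE is correct for both $C_1$ and $C_2$, then both are Jeffrey-like.*

We need just one property of MRE.

**Lemma 3.2:** *Let $Q$ be the MRE update of $P$ on $C$, and let $f=Q/P$. Let $a,b,c,d$ be distinct worlds such that each event in $C$ contains as many of $a,d$ as of $b,c$. Then $f(a)f(d)=f(b)f(c)$.*

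**Proof:** Suppose not. By symmetry, we may assume that $f(a)f(d)<f(b)f(c)$, so $Q(b),Q(c)>0$. Obtain $Q_t$ from $Q$ by taking mass $t$ from each of $b,c$ and giving it to each of $a,d$. For small $t>0$, this is a distribution satisfying $C$. Writing $f_t=Q_t/P$, we have

$$\frac{d}{dt}D(Q_t\|P)=\log\frac{f_t(a)f_t(d)}{f_t(b)f_t(c)}<0$$

for all sufficiently small $t>0$. Since $D(Q_t\|P)$ is continuous at $t=0$, this contradicts the minimality of $Q$. ∎

**Proof of Theorem 3.1:** Let $\ell(w)=\Pr(X_O=C_1\mid X_W=w)$. By (1), $Q_{C_1}/P$ is proportional to $\ell$, and $Q_{C_2}/P$ is proportional to $1-\ell$. Choose any worlds $a,b,c,d$ from the four cells, in the order listed above. Lemma 3.2, applied to each observation, gives

$$\ell(a)\ell(d)=\ell(b)\ell(c),\qquad (1-\ell(a))(1-\ell(d))=(1-\ell(b))(1-\ell(c)).$$

Subtracting, we get $\ell(a)+\ell(d)=\ell(b)+\ell(c)$. Varying one world at a time in this equation shows that $\ell$ is constant on each cell. Moreover, two pairs with the same sum and product are the roots of the same quadratic, so

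$$\{\ell(a),\ell(d)\}=\{\ell(b),\ell(c)\}\quad\text{as unordered pairs.} \tag{3}$$

If $\ell(a)=\ell(b)$ and $\ell(c)=\ell(d)$, then $\ell$ is constant on $U_1$ and on its complement, and hence so is each $Q_{C_i}/P$. Thus $Q_{C_i}$ is the Jeffrey update $P(\cdot\mid\alpha_{i1}U_1)$. By accuracy it gives $U_2$ probability $\alpha_{i2}$, so $C_i$ is Jeffrey-like for $i=1,2$. The other matching in (3) is the same case with $U_1$ and $U_2$ interchanged. ∎

The proof shows slightly more than was stated: the same event serves for both observations. It also does not use the original assumption that $0<\alpha_{ij}<1$.

### 3.2 THE HYPOTHESES

Two points in the wording of the original statement need comment. In each case, the reading that we use is forced.

First, the conference paper concludes that if some $C_i$ is not Jeffrey-like, then the two posteriors differ "for $i=1,2$". This must mean that they cannot agree for both values of $i$, which is Theorem 3.1. It cannot mean that they differ for each value. In Example 1.1, MRE is correct for the first report. That report is not Jeffrey-like, since updating on one part leaves the probability for the other at 1/2.

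Second, the four cells are described there as nonempty, under a general convention that sets conditioned on have positive probability. We take the cells to have positive probability. Nothing is lost, because for the remaining priors the statement is either trivial or false.

- *At most two cells have positive probability.* Then one of the two constraints already fixes the probabilities of all cells, so every accurate observation is Jeffrey-like.
- *Exactly three cells have positive probability.* Then the two constraints together fix the probabilities of all cells, so MRE is Jeffrey conditioning on the cells. Let $\ell$ take three distinct values in $(0,1)$, one on each of these cells, and let $C_1$ and $C_2$ report the resulting posterior probabilities of $U_1$ and $U_2$. By (1), MRE is correct for both. But a Jeffrey update on a single $U_j$ multiplies two of the three cells by the same factor, and neither posterior does so. Hence neither observation is Jeffrey-like.

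## 4 BEYOND TWO EVENTS AND TWO OBSERVATIONS

### 4.1 MORE EVENTS

The argument extends to reports on any number of partitions, and it gives an exact condition. Let $Y_1,\ldots,Y_n$, $n\ge2$, be nonconstant functions on $W$ such that every combination of their values has positive probability. Call the set of worlds with a given combination a *cell*. An observation now specifies the distribution of each $Y_j$ separately. Theorem 3.1 concerns the case of two indicator functions.

**Theorem 4.1:** *Let $O=\{C_1,C_2\}$ consist of two such observations, both of positive probability. The following are equivalent:*

(a) *MRE is correct for both observations.*

(b) *For some $j$, $\ell(w)=\Pr(X_O=C_1\mid X_W=w)$ depends only on $Y_j(w)$.*

**Proof:** Assume (b). By (1), $Q_{C_i}$ is a Jeffrey update on the partition given by $Y_j$. By (2), it minimizes relative entropy among all distributions with the reported distribution of $Y_j$. By accuracy it also satisfies the other constraints in $C_i$, so it is the MRE update.

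Assume (a). For any $j$, name each cell by a pair $(x,y)$, where $x$ is the value of $Y_j$ and $y$ lists the other values. If $x\ne x'$ and $y\ne y'$, then Lemma 3.2 applies to any worlds $a,b,c,d$ from the cells $(x,y),(x,y'),(x',y),(x',y')$. Exactly as in the proof of Theorem 3.1, $\ell$ is constant on cells, and

$$\{\ell(x,y),\ell(x',y')\}=\{\ell(x,y'),\ell(x',y)\}. \tag{4}$$

If $\ell$ is constant, we are done. Otherwise it changes along some single coordinate, so we can choose $j$ and $y$ such that $\ell(\cdot,y)$ is not constant. Given any $x$, pick $x'$ with $\ell(x',y)\ne\ell(x,y)$. Then (4) forces $\ell(x,y')=\ell(x,y)$ for every $y'$. Thus $\ell$ depends only on $x$. ∎

### 4.2 MORE OBSERVATIONS

The proof depends on the two likelihoods being $\ell$ and $1-\ell$. The following example shows that this restriction is essential. It parallels Whittemore's [1978] finding that the collapsibility criterion fails for a variable with more than two levels.

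**Example 4.2:** Return to two events, and take any prior that gives all four cells positive probability. Let

$$(s_1,s_2,s_3)=\tfrac1{10}(1,2,-3),\qquad (t_1,t_2,t_3)=\tfrac1{10}(5,-4,-1),$$

$$\ell_i=\tfrac13\,(1+s_i\mathbf 1_{U_1})(1+t_i\mathbf 1_{U_2}).$$

The $\ell_i$ are positive, and they sum to 1 because $\sum_i s_i=\sum_i t_i=\sum_i s_it_i=0$. Let $Q_i$ be the distribution proportional to $\ell_iP$, and let $C_i$ report $Q_i(U_1)$ and $Q_i(U_2)$.

Since $\log(Q_i/P)$ is an affine function of the two indicators, (2) shows that $Q_i$ is the MRE update on $C_i$. The $Q_i$ are distinct, so the $C_i$ are too. If $C_i$ is announced in world $w$ with probability $\ell_i(w)$, then $Q_{C_i}=Q_i$, and MRE is correct for all three observations.

Yet none of them is Jeffrey-like. A Jeffrey update on a single $U_j$ that satisfied $C_i$ would be the MRE update $Q_i$. Then $\ell_i$ would depend on $U_j$ alone, which is impossible because $s_it_i\neq0$. ∎

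## 5 DISCUSSION

Figure 1 collects the results. In its last three rows, all cells have positive probability.

| subject of the reports | number of reports | when MRE is correct for every report |
|---|---|---|
| one partition | any | iff generalized CAR holds (Section 2) |
| two overlapping events | two | only if both reports are Jeffrey-like (Theorem 3.1) |
| several partitions | two | iff the protocol depends on only one partition (Theorem 4.1) |
| two overlapping events | three | possible with no Jeffrey-like report (Example 4.2) |

Figure 1: Agreement between MRE updating and conditioning.

The proof also explains the theorem. MRE can be correct for a report only if the two events affect the probability of that report multiplicatively. With just two reports, this must be true of both a probability and its complement, which is possible only if one of the events has no effect. For three or more reports, Lemma 3.2 still gives a necessary condition on each report. We have not tried to describe all the protocols that meet these conditions simultaneously.
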